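# A LINE SEARCH WITH GUARANTEED TERMINATION AND NEARLY OPTIMAL DETERMINISTIC COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The search of Moré and Thuente for a step in the set $T(\mu)$ is known to terminate except in pathological cases. We show that such cases occur, even for $C^\infty$ functions, and that a different updating rule removes them. Under the same assumptions on the step bounds, the new search satisfies the sufficient decrease and curvature conditions in finitely many steps, for every continuously differentiable $\phi$ and all parameters $0<\mu\le\eta<1$.

We also determine the cost of the problem. Suppose that the search interval is $[0,\alpha_{max}]$ and that $\phi'$ has Lipschitz constant $L$. Put $\kappa=L\alpha_{max}/|\phi'(0)|$ and

$$N=\log_2\frac{\kappa}{\min\{2\eta,\ \max\{\eta-\mu,\ (1-\mu)^2/\kappa\}\}}.$$

A version of the search that does not know $L$ uses fewer than $N+12$ evaluations. If $\kappa\ge32$, every deterministic search needs more than $N-11$ in the worst case. Corresponding bounds hold for every concave modulus of continuity.

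## 1 Introduction

Let $\phi$ be continuously differentiable on $[0,\alpha_{max}]$ with $g\equiv-\phi'(0)>0$, and let $\mu$ and $\eta$ lie in $(0,1)$. We call a step $\alpha>0$ *acceptable* if it satisfies the sufficient decrease condition

$$\phi(\alpha)\le\phi(0)-\mu g\alpha \tag{1.1}$$

and the curvature condition

$$|\phi'(\alpha)|\le\eta g. \tag{1.2}$$

These are the strong Wolfe conditions. Quasi-Newton and conjugate gradient methods commonly impose them on the restriction of the objective to a descent ray. We therefore want a search that always finds an acceptable step and that uses few evaluations.

The search is confined to $[\alpha_{min},\alpha_{max}]$, where $0\le\alpha_{min}<\alpha_{max}<\infty$. We use the assumptions of Moré and Thuente [10] on these bounds. In terms of

$$\psi(\alpha)\equiv\phi(\alpha)-\phi(0)+\mu g\alpha,$$

they are

$$\psi(\alpha_{min})\le0\ \text{ and }\ \psi'(\alpha_{min})<0, \tag{1.3}$$

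$$\psi(\alpha_{max})>0\ \text{ or }\ \psi'(\alpha_{max})\ge0. \tag{1.4}$$

The first is automatic when $\alpha_{min}=0$. The second holds when $\alpha_{max}=(\phi(0)-\phi_{min})/(\mu g)$ for a strict lower bound $\phi_{min}$ on $\phi$.

The set of acceptable steps for $\eta=\mu$ is denoted by $T(\mu)$. The main result of [10], Theorem 2.3, gives two alternatives under (1.3) and (1.4). Either the search of that paper stops at a point of $T(\mu)$, or it runs forever and converges to a point of $T(\mu)$ near which $\psi'$ changes sign infinitely often. Termination follows for $\eta>\mu$. The theorem does not give termination for $\eta=\mu$, the setting of five of the six tables in [10], and it does not bound the number of evaluations for any $\eta$.

The termination results of Al-Baali and Fletcher [1] and Moré and Sorensen [9], and the treatment of Nocedal and Wright [11], also concern $\mu<\eta$. Hager and Zhang [6] allow their search to stop at a point that satisfies an approximate form of the Wolfe conditions. Upper bounds on the cost are known for particular searches. Fridovich-Keil and Recht [4] analyze a bisection form of the search in [11], and Jin, Jiang, and Mokhtari [7] analyze a search for the weak Wolfe conditions on strongly convex functions.

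The closest lower bounds that we know concern a different problem. Chewi, Bubeck, and Salim [2] showed that $\Theta(\log(1/\varepsilon))$ function and derivative values are necessary and sufficient to find an $\varepsilon$-stationary point of a smooth function of one variable. Zhou and Suzuki [13] extended this result to higher-order Hölder classes. These bounds agree up to a multiplicative constant, and the problem has a positive tolerance and no decrease condition. A constant factor is too coarse for our purposes, since the cases $\eta>\mu$ and $\eta=\mu$ turn out to differ by a factor of two.

Our updating rule keeps the subinterval with the larger mean slope. This device is not new. It is used in nonsmooth optimization by Davis, Drusvyatskiy, Lee, Padmanabhan, and Ye [3] and by Kong and Lewis [8], who prove that it finds a derivative of prescribed sign in finitely many steps. It also appears in [13]. In related work, Gebken [5] showed that a bisection which preserves only the order of the endpoint values can fail on a semismooth function, and repaired it by tilting the function. We apply the mean slope rule to a truncation of $\psi$, which lets one test handle (1.1) and both sides of (1.2).

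Section 2 defines the search and proves that it terminates whenever $\mu\le\eta$ and (1.3) and (1.4) hold. We also show that the second alternative in the theorem of Moré and Thuente occurs for a $C^\infty$ function, for any deterministic choice of trial values that obeys their bisection safeguard.

Sections 3 and 4 contain the main result, for $\alpha_{min}=0$ and $\mu\le\eta$. Section 3 specifies trial values that need no smoothness information, and bounds the number of evaluations in terms of any concave modulus of continuity of $\phi'$. Section 4 gives a lower bound of the same form for all deterministic searches, provided that the modulus is not too small. For Lipschitz derivatives these are the bounds in the abstract. In particular, for fixed parameters and large $\kappa$, the optimal deterministic cost is $\log_2\kappa+O(1)$ if $\eta>\mu$ and $2\log_2\kappa+O(1)$ if $\eta=\mu$. Finally, we show that for $\eta<\mu$ no deterministic search can guarantee termination, even if an acceptable step exists.

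All results assume exact arithmetic. We make no claims about randomized searches or about average performance.

## 2 A Finite Search Algorithm for $T(\mu)$

We assume that $\mu\le\eta$ everywhere except in Theorem 4.4. Set

$$\gamma=(1-\mu)g,\qquad \epsilon=(\eta-\mu)g,\qquad w=2\eta g.$$

Then $\psi'(0)=-\gamma$ and $0\le\epsilon<\min\{\gamma,w\}$. A step $\alpha$ is acceptable if and only if

$$\psi(\alpha)\le0,\qquad -\epsilon\le\psi'(\alpha)\le w-\epsilon. \tag{2.1}$$

Note that $\alpha=0$ does not satisfy (2.1).

Call $\alpha$ *short* if $\psi(\alpha)\le0$ and $\psi'(\alpha)<0$, and *long* otherwise. Conditions (1.3) and (1.4) say that $\alpha_{min}$ is short and $\alpha_{max}$ is long. The truncation of $\psi$ that guides the search is

$$h(\alpha)=\begin{cases}\psi(\alpha)&\text{if $\alpha$ is short,}\\ 0&\text{if $\alpha$ is long.}\end{cases}$$

Thus $h\le0$, and any point where $h<0$ is short. An interval $I=[\alpha_l,\alpha_u]$ of length $|I|>0$ is a *bracket* if $\alpha_l$ is short and

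$$s(I)\equiv\frac{h(\alpha_u)-h(\alpha_l)}{\alpha_u-\alpha_l}\ge0.$$

For example, $[\alpha_{min},\alpha_{max}]$ is a bracket. Our first result shows that $\psi'$ must vary by a definite amount on a bracket whose endpoints have been rejected.

**Theorem 2.1** *If $I=[\alpha_l,\alpha_u]$ is a bracket and neither endpoint is acceptable, then there is a $\xi\in I$ such that*

$$\psi'(\xi)-\psi'(\alpha_l)>\min\{w,\ s(I)+\epsilon\}.$$

**Proof.** Since $\alpha_l$ is short and violates (2.1), we have $\psi'(\alpha_l)<-\epsilon$. We also have $h(\alpha_l)=\psi(\alpha_l)$.

If $\psi(\alpha_u)\ge h(\alpha_u)$, the mean value theorem gives a $\xi\in I$ with $\psi'(\xi)\ge s(I)$, and the result follows. If $\psi(\alpha_u)<h(\alpha_u)$, then $\alpha_u$ is long and $\psi(\alpha_u)<0$, so $\psi'(\alpha_u)\ge0$. Since $\alpha_u$ violates (2.1), we must have $\psi'(\alpha_u)>w-\epsilon$, and we take $\xi=\alpha_u$. ■

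This suggests an update that never decreases $s(I)$. It is enough to compare the new value of $h$ with the chord through the endpoints.

**Chord Updating Algorithm.** Let $\alpha_t$ lie in the interior of a bracket $I=[\alpha_l,\alpha_u]$.

Case C1: If $h(\alpha_t)\ge h(\alpha_l)+s(I)(\alpha_t-\alpha_l)$, set $I_+=[\alpha_l,\alpha_t]$.

Case C2: Otherwise, set $I_+=[\alpha_t,\alpha_u]$.

In case C1 the left endpoint is unchanged and $s(I_+)\ge s(I)$. In case C2 the value $h(\alpha_t)$ is strictly below the chord, so $s(I_+)>s(I)$. The chord is nonpositive on $I$, so in this case $h(\alpha_t)<0$ and $\alpha_t$ is short. Hence $I_+$ is always a bracket.

**Search Algorithm.** Start with $I_0=[\alpha_{min},\alpha_{max}]$. For $k=0,1,\ldots$

1. Select a trial value $\alpha_k$ that is interior to $I_k$ or is one of the two bounds.
2. Stop if $\alpha_k$ is acceptable.
3. If $\alpha_k$ is a bound, set $I_{k+1}=I_k$. Otherwise obtain $I_{k+1}$ from the chord updating algorithm.

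We say that the trial values are *safeguarded* if, in any infinite run, $|I_k|\to0$ and each positive bound that remains an endpoint forever is tried at some time. These requirements correspond to the safeguarding rules of [10]. They leave room for an arbitrary first trial value and for interpolation.

**Theorem 2.2** *Let $\phi$ be continuously differentiable, let $0<\mu\le\eta<1$, and let* (1.3) *and* (1.4) *hold. For any safeguarded trial values, the search algorithm stops at an acceptable step after finitely many iterations. In particular, for $\eta=\mu$ it stops at a point of $T(\mu)$.*

**Proof.** Suppose that the run is infinite. Then $|I_k|\to0$, and for all large $k$ neither endpoint of $I_k$ is acceptable.

We claim that case C2 occurs at least once. If not, every $I_k$ has left endpoint $\alpha_{min}$. By (1.3) and the continuity of $\psi'$, every $\alpha>\alpha_{min}$ close enough to $\alpha_{min}$ is short and has $\psi(\alpha)<\psi(\alpha_{min})$. Thus $s(I_k)<0$ for large $k$, which is impossible for a bracket.

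Case C2 increases the slope strictly, and no update decreases it. Hence there is an $s^*>0$ with $s(I_k)\ge s^*$ for all large $k$. By Theorem 2.1, $\psi'$ then varies by more than $\min\{w,s^*\}$ on arbitrarily short intervals. This contradicts the uniform continuity of $\psi'$. ■

We next show that Theorem 2.2 is false for the updating algorithm of [10]. That algorithm starts from $I_0=[\alpha_l,\alpha_u]=[0,\infty]$. As long as $\psi'<0$ at all trial values, it reduces to the following rule:

$$\alpha_t\text{ replaces }\alpha_u\text{ if }\psi(\alpha_t)>\psi(\alpha_l),\text{ and replaces }\alpha_l\text{ otherwise.} \tag{2.2}$$

The same is true of the modified algorithm in Section 3 of [10]. We allow any deterministic rule that selects $\alpha_k\le\alpha_{max}$ in the interior of $I_k$ from the function and derivative values seen so far, provided that

$$|I_{k+p}|\le\delta|I_k|\quad\text{whenever $I_k$ is bounded,} \tag{2.3}$$

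for some fixed $p\ge1$ and $\delta<1$. The bisection safeguard of [10] gives (2.3) with $p=3$ and $\delta=0.66$.

Here and in Section 4, $\chi$ is a fixed nondecreasing $C^\infty$ function that vanishes on a neighborhood of $(-\infty,0]$ and satisfies

$$\chi(t)+\chi(1-t)=1,\qquad \chi'(t)\le\tfrac32.$$

It can be obtained by symmetric smoothing of the ramp that rises from 0 to 1 on $[\frac16,\frac56]$. We also write $A=\alpha_{max}$ from now on.

**Theorem 2.3** *Let $\alpha_{min}=0$ and $\eta=\mu$. For each deterministic selection rule as above, there is a $\phi\in C^\infty[0,A]$ that satisfies* (1.3) *and* (1.4) *and for which the search of* [10] *never produces a trial value in $T(\mu)$.*

**Proof.** For $j\ge0$ define

$$c_j=2^{1-j^2}\gamma A,\qquad P_j(\alpha)=c_j(3-\alpha/A)-3c_1.$$

Each $P_j$ has negative slope, $P_1(\alpha)=-\gamma\alpha$, and $P_0>0$ on $[0,A]$. Since $3c_{j+1}<2c_j$, every value of $P_{j+1}$ on $[0,A]$ is less than every value of $P_j$ there.

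We build $\psi$ while the search runs. Each trial value receives an index $j$, and $\psi$ will agree with $P_j$ near it. The origin receives index 1. The first trial value $\alpha_0$ receives index 0, and we set $\psi=P_0$ on $[\alpha_0,A]$. Then (2.2) gives $I_1=[0,\alpha_0]$.

Choose $\theta\in(0,\frac12)$ with $(1-\theta)^p>\delta$. Suppose that $k\ge1$ and that the endpoints of $I_k=[\alpha_l,\alpha_u]$ have indices $i$ and $j$, respectively, with $i-j\in\{1,2\}$. We assign an index to $\alpha_k$ as follows.

- If $\alpha_k-\alpha_l<\theta|I_k|$, the index is $i$.
- If $\alpha_u-\alpha_k<\theta|I_k|$, the index is $j$.
- Otherwise $\alpha_k$ is called *central*. Its index is $i+1$ if $i-j=1$, and $j+1$ if $i-j=2$.

By (2.2), $\alpha_k$ replaces $\alpha_l$ if its index is at least $i$, and replaces $\alpha_u$ otherwise. Thus the difference of the endpoint indices remains in $\{1,2\}$.

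Let $J_k=[a,b]$ be the discarded part of $I_k$, and let $P$ and $Q$ be the affine functions assigned to $a$ and $b$. On $J_k$ we set

$$\psi(\alpha)=P(\alpha)+\chi\Big(\frac{\alpha-a}{b-a}\Big)\big(Q(\alpha)-P(\alpha)\big).$$

Note that $P=Q$ unless $\alpha_k$ is central.

A trial value that is not central gives $|I_{k+1}|>(1-\theta)|I_k|$. By (2.3), any $p$ consecutive trial values after $\alpha_0$ therefore include a central one. Central trial values raise the two endpoint indices alternately. Hence the smaller index $j_k$ on $I_k$ grows at least linearly with $k$, and both endpoints move infinitely often. The intervals shrink to a point $\alpha^*$ that is interior to all of them, and $\psi$ is defined and $C^\infty$ on $[0,A]\setminus\{\alpha^*\}$.

In every case $|I_{k+1}|\ge\theta|I_k|$, so $|J_k|\ge\theta^k\alpha_0$ when $\alpha_k$ is central. For each fixed $r\ge0$, the $r$th derivative of $\psi+3c_1$ on $J_k$ is thus $O(\theta^{-kr}2^{-j_k^2})$, which tends to zero. Setting $\psi(\alpha^*)=-3c_1$ therefore gives a $C^\infty$ function on $[0,A]$.

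The function $\phi(\alpha)=\psi(\alpha)-\mu g\alpha$ has $\phi'(0)=-g$ and satisfies (1.3) and (1.4). Since $\psi'(\alpha_k)<0$ for all $k$, no trial value lies in $T(\mu)$. ■

## 3 Trial Value Selection

We now take $\alpha_{min}=0$ and count evaluations. One evaluation supplies $\phi$ and $\phi'$ at one trial value, and the data at the origin are given.

A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$ onto itself. Its inverse is convex and vanishes at zero, so

$$\omega^{-1}(ct)\ge c\,\omega^{-1}(t),\qquad c\ge1. \tag{3.1}$$

For fixed $g$, $A$, and $\mu$, let $\mathcal F(\omega)$ be the class of continuously differentiable functions that satisfy $\phi'(0)=-g$, condition (1.4), and

$$|\phi'(x)-\phi'(y)|\le\omega(|x-y|),\qquad x,y\in[0,A].$$

Every continuous function on $[0,A]$ admits a modulus, so these classes cover all the functions under consideration. Our bounds are stated in terms of

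$$\sigma(\omega)=\min\Big\{w,\ \max\Big\{\epsilon,\ \frac{\gamma\,\omega^{-1}(\gamma)}{A}\Big\}\Big\},\qquad N(\omega)=\log_2\frac{A}{\omega^{-1}(\sigma(\omega))}. \tag{3.2}$$

The motivation for (3.2) is that $\psi$ must fall to a depth of roughly $\gamma\omega^{-1}(\gamma)$ before it can turn upward. A point at this depth would give a bracket with slope roughly $\gamma\omega^{-1}(\gamma)/A$, and by Theorem 2.1 bisection would then need about $N(\omega)$ steps.

The difficulty is that $\omega$ is unknown, and a separate search for such a point would add an unbounded term to the cost. We use a preliminary stage that pays for itself. Each round costs at most two evaluations, but it halves our bound on the length of the bracket and doubles our bound on $s(I)+\epsilon$. It thereby saves two bisections.

Call $\alpha$ *deep* if $h(\alpha)\le-\frac12\gamma\alpha$. The origin is deep, and every deep point is short. Let $\tau=\min\{w,\gamma\}$.

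**Two-Stage Algorithm.** Stop as soon as any trial value is acceptable. Begin by evaluating at $A$, and set $u_0=0$ and $v_0=A$.

*Stage 1.* For $n=1,2,\ldots$

1. Evaluate at $v_n=2^{-n}\tau A/\gamma$.
2. Set $u_n=\max\{4|h(v_n)|,\ \epsilon A\}/\gamma$. If $0<u_n<v_n$, evaluate at $u_n$.
3. If $u_n<v_n$ and $u_n$ is deep, begin the next round. Otherwise go to Stage 2.

*Stage 2.* Set $\alpha_u=v_{n-1}$. Set $\alpha_l=v_n$ if $h(v_n)<h(u_{n-1})$, and $\alpha_l=u_{n-1}$ otherwise. Starting from $[\alpha_l,\alpha_u]$, repeatedly evaluate at the midpoint and apply the chord updating algorithm.

The algorithm makes no use of $\omega$. The next result describes what its first stage achieves.

**Theorem 3.1** *Let $\phi\in\mathcal F(\omega)$ and $\sigma=\sigma(16\omega)$. Then $N(16\omega)>0$. If round $n$ of Stage 1 is begun, then*

$$2^{n-1}\sigma\le\tau,\qquad 2n-2<N(16\omega). \tag{3.3}$$

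*If Stage 2 is entered from round $n$, then its initial interval $I$ is a bracket, and*

$$|I|\le2^{1-n}A,\qquad \min\{w,\ s(I)+\epsilon\}\ge2^{n-1}\sigma/16. \tag{3.4}$$

**Proof.** Put

$$r=\omega^{-1}(\gamma/16),\qquad \bar\sigma=\max\{\epsilon,\gamma r/A\},\qquad \ell=\omega^{-1}(\sigma/16).$$

Then $\sigma=\min\{w,\bar\sigma\}$ and $N(16\omega)=\log_2(A/\ell)$. If $\alpha\le\min\{r,A\}$, then $\psi'\le-\frac{15}{16}\gamma$ on $[0,\alpha]$, so $\alpha$ is deep. Since $A$ is long, it follows that $A>r$. Hence $\bar\sigma<\gamma$, $\sigma\le\tau$, and $\ell\le r<A$. In particular, $N(16\omega)>0$.

We first show that $v_{n-1}>r$ and $2^{n-1}\sigma\le\tau$ whenever round $n$ is begun. We have just done so for $n=1$. If $n\ge2$, then $u_{n-1}<v_{n-1}$, which means that

$$|h(v_{n-1})|<\tfrac14\gamma v_{n-1},\qquad \epsilon A<\gamma v_{n-1}.$$

The first inequality shows that $v_{n-1}$ is not deep, so $v_{n-1}>r$. Together with the second, this gives $\sigma\le\bar\sigma<\gamma v_{n-1}/A=2^{1-n}\tau$.

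Since $\tau\le\gamma$, we now obtain from (3.1) that

$$2^{1-n}A\ge v_{n-1}>r\ge\omega^{-1}(2^{n-1}\sigma/16)\ge2^{n-1}\ell.$$

This completes the proof of (3.3).

Next consider the initial interval $I=[\alpha_l,\alpha_u]$ of Stage 2. Both candidates for $\alpha_l$ are less than $v_{n-1}$, so $0<|I|\le\alpha_u\le2^{1-n}A$. The point $\alpha_l$ is short, because either it is the deep point $u_{n-1}$ or $h(\alpha_l)<0$. Moreover,

$$h(\alpha_l)=\min\{h(u_{n-1}),h(v_n)\},\qquad h(u_{n-1})\le2h(v_{n-1}).$$

For $n=1$ both sides of the last inequality vanish. For $n\ge2$ it holds because $u_{n-1}$ is deep and $\gamma u_{n-1}\ge4|h(v_{n-1})|$. Thus $h(\alpha_u)\ge\frac12h(\alpha_l)$, and

$$D\equiv h(\alpha_u)-h(\alpha_l)\ge\tfrac12|h(\alpha_l)|.$$

In particular, $I$ is a bracket and $D\ge\frac12|h(v_n)|$.

If $n\ge2$, we also have $D\ge\frac14\gamma u_{n-1}\ge\frac14\epsilon A$. If $n=1$, then $\epsilon\alpha_u=\epsilon A$. In both cases the definition of $u_n$ gives $D+\epsilon\alpha_u\ge\frac18\gamma u_n$, and so

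$$s(I)+\epsilon\ge\frac{D+\epsilon\alpha_u}{\alpha_u}\ge\frac{2^{n-1}}{8}\cdot\frac{\gamma u_n}{A}. \tag{3.5}$$

There are two ways to enter Stage 2. If $u_n\ge v_n$, then $\gamma u_n/A\ge2^{-n}\tau\ge\sigma/2$ by (3.3). If $u_n<v_n$ and $u_n$ is not deep, then $u_n>r$. Since $\gamma u_n\ge\epsilon A$, this gives $\gamma u_n/A\ge\bar\sigma\ge\sigma$. In either case (3.5) yields $s(I)+\epsilon\ge2^{n-1}\sigma/16$. Finally, $w\ge\tau\ge2^{n-1}\sigma$, so (3.4) holds. ■

**Theorem 3.2** *Let $\alpha_{min}=0$ and $0<\mu\le\eta<1$. For every modulus $\omega$ and every $\phi\in\mathcal F(\omega)$, the two-stage algorithm finds an acceptable step with fewer than $N(16\omega)+4$ evaluations.*

**Proof.** The claim is clear if $A$ is acceptable. By (3.3), Stage 1 is finite, and a search that stops in round $n$ has used at most $2n+1<N(16\omega)+3$ evaluations.

Suppose that Stage 2 is entered from round $n$ and that $k\ge0$ midpoints have been rejected. The current bracket has length at most $2^{1-n-k}A$, and its slope is at least that of the initial bracket. Each endpoint is the origin or a rejected trial value. With $\sigma$ and $\ell$ as in the previous proof, Theorem 2.1 and (3.4) give

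$$\omega(2^{1-n-k}A)>2^{n-1}\sigma/16.$$

By (3.1) we have $2^{1-n-k}A>2^{n-1}\ell$, that is,

$$2n+k-2<N(16\omega).$$

Thus only finitely many midpoints are rejected. If $k$ is their number, the search uses at most $1+2n+k+1<N(16\omega)+4$ evaluations. ■

Stage 2 need not use exact midpoints. If the bracket after $k$ updates is at most $2^{p-k}$ times as long as the initial one, for a fixed $p\ge0$, the same proof gives the bound $N(16\omega)+4+p$. An interpolation step can be made to meet this requirement by moving it toward the midpoint, as Oliveira and Takahashi [12] do for root finding.

A positive lower bound is also easy to accommodate. If $\alpha_{min}$ is not acceptable, apply the algorithm to $\psi(\alpha_{min}+\alpha)-\psi(\alpha_{min})$, with $A=\alpha_{max}-\alpha_{min}$ and $\gamma=-\psi'(\alpha_{min})>\epsilon$. Since $\psi(\alpha_{min})\le0$, the shifted function inherits (1.4), and any point where it satisfies (2.1) gives an acceptable step.

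## 4 Lower Bounds

In this section $\alpha_{min}=0$, and a *deterministic search* is any rule that selects each trial value in $[0,A]$ from the information obtained at the origin and at earlier trial values. It need not maintain an interval. It may know $\omega$, and it may receive $\phi$ and its derivatives of all orders at each of these points. The returned step is counted as a trial value.

Our construction rests on the following result. It says that a function with mean zero can look constant at each of $q$ adaptively chosen points, even when its integral is revealed at those points.

**Theorem 4.1** *Let $q\ge0$ be an integer and let $z\in\{-1,1\}$. Suppose that a deterministic procedure selects $q$ points of $[0,2^{q+2}]$ in succession, and is told $F(t)=\int_0^tf$ and all derivatives of $F$ at each selected point. Then there is a $C^\infty$ function $f:[0,2^{q+2}]\to[-1,1]$ with the following properties.*

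1. *$|f'|\le3$ and $F(2^{q+2})=0$.*
2. *$f=-1$ near $0$, and $f=z$ near $2^{q+2}$.*
3. *Near each selected point, $f$ is constant with value in $\{-1,z\}$.*

**Proof.** At each selected point we announce a value of $F$ and a sign, which is to be the constant value of $f$ near that point. The data at the two ends are fixed by the statement, and a repeated point receives its previous answer.

The points with fixed data divide the interval into *gaps*. A gap has a length $d$, signs $y$ and $y'$ at its ends, and a prescribed increment $\Delta$ of $F$. For $\theta>0$, call a gap *$\theta$-safe* if either

$$y=y'\quad\text{and}\quad\Delta=y(d-M)\ \text{ with }\ 0\le M\le(2d-\theta)^+,$$

or

$$y\ne y'\quad\text{and}\quad|\Delta|\le d-\theta.$$

Here $x^+=\max\{x,0\}$. A safe gap remains safe when $\theta$ is decreased, and the initial gap is $2^{q+2}$-safe.

We claim that any interior point of a $2\theta$-safe gap can be answered, with a sign in $\{y,y'\}$, so that both new gaps are $\theta$-safe. Let $d_1,d_2$ be their lengths. We must choose their increments $\Delta_1,\Delta_2$ with sum $\Delta$.

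If $y=y'$, we announce the sign $y$. Since

$$M\le(2d-2\theta)^+\le(2d_1-\theta)^++(2d_2-\theta)^+,$$

we can write $M=M_1+M_2$ with $0\le M_i\le(2d_i-\theta)^+$, and take $\Delta_i=y(d_i-M_i)$.

If $y\ne y'$, we announce the sign of the nearer end. Label the ends and the new gaps so that this sign is $y$ and the gap with equal signs has length $d_1\le d_2$. Since $d\ge2\theta$, we have $d_2\ge\theta$. The new gaps are $\theta$-safe when

$$y\Delta_1\in[\,d_1-(2d_1-\theta)^+,\ d_1\,],\qquad y\Delta_2\in[\,\theta-d_2,\ d_2-\theta\,].$$

Both intervals are nonempty, and the left end of the first is at most $\theta-d_1$. Their sum therefore contains $[2\theta-d,\ d-\theta]$, and hence contains $y\Delta$. This proves the claim.

After $q$ answers every gap is 4-safe. It remains to define $f$ on each gap, which we translate to $[0,d]$ with sign $y$ at the left end.

If $y\ne y'$, take $f(t)=y(1-2\chi(t-c))$ with $c\in[0,d-1]$. Its integral is $y(2c+1-d)$, and this equals $\Delta$ for a suitable $c$ because $|\Delta|\le d-4$. If $y=y'$ and $M=0$, take $f=y$. If $y=y'$ and $M>0$, then $d>2$ and $M\le2d-4$, and we take

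$$f(t)=y\Big(1-\frac{M}{d-1}\,\chi(t)\chi(d-t)\Big).$$

The two factors involving $\chi$ vary on disjoint intervals, their product has integral $d-1$, and $M/(d-1)\le2$.

In every case $f$ has integral $\Delta$, satisfies $|f|\le1$ and $|f'|\le3$, and equals the announced signs near the ends of the gap. The pieces therefore join to form the required function. ■

The two choices of $z$ correspond to the two terms of the minimum in (3.2). With $z=-1$ we hide the places where $\psi$ rises. With $z=1$ we hide the places where $\psi'$ crosses the acceptable range.

**Theorem 4.2** *Let $0<\mu\le\eta<1$, and let $\omega$ be a modulus with $\omega(A/2)\ge16\gamma$. Let $q$ be an integer with $0\le q\le N(\omega/16)-3$. For every deterministic search there is a $C^\infty$ function in $\mathcal F(\omega)$ for which none of the first $q$ trial values is acceptable. Hence every deterministic search needs more than $N(\omega/16)-3$ evaluations in the worst case over $\mathcal F(\omega)$.*

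**Proof.** Put

$$R=\omega^{-1}(16\gamma),\qquad \bar\sigma=\max\{\epsilon,\gamma R/A\},\qquad \sigma=\min\{w,\bar\sigma\},\qquad \ell=2^{-q-3}A.$$

Then $\sigma=\sigma(\omega/16)$. The assumptions give $R\le A/2$ and $\omega(\ell)\ge16\sigma$. Since $\sigma>0$, $\sigma\ge\epsilon$, and $\gamma>\epsilon$, we can choose $\beta$ with

$$\epsilon<\beta<\min\{\gamma,\tfrac32\sigma\}.$$

Set $z=-1$ if $\sigma=\bar\sigma$, and $z=1$ otherwise. In the second case $\sigma=w$.

Given a smooth $f$ with values in $[-1,1]$ and with properties 1 and 2 of Theorem 4.1, extend it by $-1$ to the negative axis. Define $\psi$ by $\psi(0)=0$ and

$$\psi'(\alpha)=-\gamma+(\gamma-\beta)\,\chi\Big(\frac{\alpha}{R}\Big)+4\sigma\Big[1+f\Big(\frac{\alpha-A/2}{\ell}\Big)\Big], \tag{4.1}$$

and let $\phi(\alpha)=\psi(\alpha)-\mu g\alpha$. Then $\phi$ is $C^\infty$ and $\phi'(0)=-g$.

On $[0,A/2]$ the function $\phi$ does not depend on $f$. At a point $\alpha>A/2$, its value and derivatives are determined by those of $F$ at $t=(\alpha-A/2)/\ell\le2^{q+2}$. The first $q$ trial values thus define a procedure of the kind considered in Theorem 4.1, if we treat a trial value in $[0,A/2]$ as a selection of $t=0$. Let $f$ be the function supplied by that theorem.

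We first check that these trial values are rejected. Where $f=-1$, (4.1) gives $\psi'\le-\beta<-\epsilon$. A trial value with $f=1$ can occur only if $z=1$ and $\alpha>A/2\ge R$, and there $\psi'=8w-\beta>w$. In both cases (2.1) fails.

Next we verify (1.4). If $z=1$, then $\psi'(A)=8w-\beta>0$. If $z=-1$, then $\gamma R\le\sigma A$, and since $F(2^{q+2})=0$,

$$\psi(A)=-\beta A-\tfrac12(\gamma-\beta)R+2\sigma A>-\tfrac32\sigma A-\tfrac12\sigma A+2\sigma A=0.$$

Finally, let $x,y\in[0,A]$ and $t=|x-y|$. The bounds on $\chi$ and $f$ give

$$|\phi'(x)-\phi'(y)|\le\tfrac32\gamma\min\{1,t/R\}+12\sigma\min\{1,t/\ell\}.$$

Since $\omega$ is concave and increasing, $\min\{1,t/c\}\le\omega(t)/\omega(c)$ for every $c>0$. The right side is therefore at most $(\frac3{32}+\frac34)\omega(t)\le\omega(t)$. Hence $\phi\in\mathcal F(\omega)$.

The last assertion of the theorem is trivial if $N(\omega/16)<3$. Otherwise it follows by taking $q=\lfloor N(\omega/16)\rfloor-3$. ■

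Theorems 3.2 and 4.2 differ only by constant factors in the modulus and by additive constants. For Lipschitz and Hölder derivatives the whole difference is additive.

**Theorem 4.3** *Let $\alpha_{min}=0$, $0<\mu\le\eta<1$, and $\omega(t)=Lt^\nu$ with $0<\nu\le1$. Put $\kappa=LA^\nu/g$, $C_\nu=4/\nu+4/\nu^2$, and*

$$N=\frac1\nu\log_2\frac{\kappa}{\min\{2\eta,\ \max\{\eta-\mu,\ (1-\mu)^{1+1/\nu}\kappa^{-1/\nu}\}\}}.$$

*The two-stage algorithm uses fewer than $N+C_\nu+4$ evaluations on every function in $\mathcal F(\omega)$. If $\kappa\ge32(1-\mu)$, every deterministic search needs more than $N-C_\nu-3$ evaluations in the worst case over $\mathcal F(\omega)$. For $\nu=1$ these bounds are $N+12$ and $N-11$.*

**Proof.** Substitution in (3.2) shows that $N=N(\omega)$. Multiplying $L$ by 16 multiplies $\kappa$ by 16, and divides the denominator in the formula for $N$ by at most $16^{1/\nu}$. Hence $N(16\omega)\le N+C_\nu$ and $N(\omega/16)\ge N-C_\nu$. If $\kappa\ge32(1-\mu)$, then $\omega(A/2)=2^{-\nu}\kappa g\ge16\gamma$. The result now follows from Theorems 3.2 and 4.2. ■

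For fixed $\mu$, $\eta$, and $\nu$, the optimal deterministic cost as $\kappa\to\infty$ is therefore

$$\frac1\nu\log_2\kappa+O(1)\quad\text{if }\eta>\mu,\qquad\qquad \Big(\frac1\nu+\frac1{\nu^2}\Big)\log_2\kappa+O(1)\quad\text{if }\eta=\mu.$$

It remains to consider $\eta<\mu$. In this case there may be no acceptable step [1, 10]. Our last result shows that assuming the existence of such a step does not restore Theorem 2.2.

**Theorem 4.4** *Let $\alpha_{min}=0$ and $0<\eta<\mu<1$. For every deterministic search there is a $\phi\in C^\infty[0,A]$ that satisfies* (1.3) *and* (1.4) *and has an acceptable step, but for which no trial value is acceptable.*

**Proof.** Let $e=(\mu-\eta)g>0$. A step is acceptable if and only if $\psi\le0$ and $e\le\psi'\le e+w$ there. Put $d_k=2^{-k^2-1}e$, and choose $c>0$ with $2ce<\gamma(A-2c)$. Define $\psi_0$ by $\psi_0(0)=0$ and

$$\psi_0'(\alpha)=-\gamma+\big(\gamma+\tfrac12e\big)\,\chi\Big(\frac{\alpha-A+2c}{c}\Big).$$

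Then $\psi_0'\le e-d_0$, with equality on $J_0=[A-c,A]$. Fix a $C^\infty$ function $B\le1$ that is supported in $(0,1)$, has integral zero, and equals 1 on $[\frac13,\frac23]$.

Suppose that $\psi_k'\le e-d_k$, with equality on a closed interval $J_k$ that contains none of the first $k$ trial values produced for $\psi_k$. Choose a closed interval $K_k$ of length $|J_k|/3$ in the interior of $J_k$ that also avoids the next trial value, if there is one. Let $B_k$ be $B$ transferred to $K_k$ by an affine change of variable. Set

$$\psi_{k+1}(0)=0,\qquad \psi_{k+1}'=\psi_k'+(d_k-d_{k+1})B_k,$$

and let $J_{k+1}$ be the middle third of $K_k$. Then $\psi_{k+1}=\psi_k$ outside $K_k$, so the first $k+1$ trial values are unchanged. Also $\psi_{k+1}'\le e-d_{k+1}$, with equality on $J_{k+1}$. The induction therefore continues.

Since $|J_k|=9^{-k}c$ and $d_k=2^{-k^2-1}e$, the functions $\psi_k$ and all their derivatives converge uniformly. The limit $\psi$ is $C^\infty$ and agrees with $\psi_k$ outside $K_k$. Hence $\psi'<e$ at every trial value produced for $\psi$, and none is acceptable.

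The function $\phi(\alpha)=\psi(\alpha)-\mu g\alpha$ has $\phi'(0)=-g$, and (1.4) holds because $\psi'(A)=e/2$. At the common point $\alpha^*$ of the intervals $J_k$ we have $\psi'(\alpha^*)=e$ and

$$\psi(\alpha^*)\le-\gamma(A-2c)+2ce<0.$$

Thus $\alpha^*$ is acceptable. ■
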